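# The Price of State Noise in Accelerated Optimization: Exact Limits and Optimal Hybrid Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resetting the clock of Nesterov's dynamics buys robustness at the expense of speed. We ask whether every algorithm must pay such a price when gradients are evaluated at perturbed states. We show that it must, and that Gaussian noise on a single coordinate is enough. If $r$ coordinates carry noise of size $\sigma$ and the initial distance is $R$, the rate $1/k^2$ ends after about $(R/\sigma)^{2/3}$ gradient evaluations. From there down to the noise floor, no randomized algorithm improves on a rate with exponent $(r+4)/(2r+2)$. A hybrid algorithm attains this rate when each perturbation is reported after it acts. For bounded noise, reported or not, we determine the minimax error up to constants. For condition number $\kappa$, we also determine the attainable pairs of halving time $k$ and noise gain $G$. They obey $G^2k\gtrsim\kappa^2$, and clock resets attain the whole frontier.

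## I. INTRODUCTION

We study how fast the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

can be solved when $f$ is smooth and convex but its gradient is evaluated at a perturbed point. This happens in feedback optimization, where the plant follows its set point only approximately, and whenever an iterate passes through a noisy sensor or channel.

Poveda and Li [1] examined the continuous-time limit [2] of Nesterov's method [3] under perturbations of the form

$$\dot x=F(t,x+e_s)+e_a. \tag{2}$$

They showed that its convergence need not be uniform, and they restored uniformity and a positive robustness margin through hybrid resets. Their first algorithm, HAND-1, resets only the clock. As its period grows it approaches the fast but fragile original system, which they interpreted as a trade-off between acceleration and robustness. This leaves open whether the trade-off belongs to that design or to problem (1), and how large it is.

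For additive gradient errors and strongly convex costs, acceleration is compatible with the optimal asymptotic error [4], [5]. For state errors $e_s$, the closest work is that of Devolder, Glineur and Nesterov [6], [7]. They treat gradients at shifted points as an instance of their $(\delta,L)$-oracle, and they construct methods that interpolate between speed and error accumulation. Their optimality argument applies a method to nonsmooth functions, so it concerns the whole oracle class. It does not determine the price of shifts of a smooth function, still less of independent random shifts. Trade-offs under additive white noise are known for momentum methods with constant parameters [8], [9], but they leave nonlinear, adaptive and hybrid methods unconstrained.

We prove limits that hold for all randomized algorithms. Our main result, Theorem 3.1, gives the following exponents for the decay of the cost under Gaussian noise.

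| Noisy coordinates | $0$ | $1$ | $2$ | $3$ | $r$ |
|---|---|---|---|---|---|
| Exponent of $1/k$ | $2$ | $5/4$ | $1$ | $7/8$ | $(r+4)/(2r+2)$ |

The lower bounds hold even if the algorithm knows the noise law and learns each perturbation afterwards. With that information, they are attained. The same construction settles the case of bounded noise (Theorem 3.2) and gives a rate–gain law (Theorem 3.3). In these two cases a discretized variant of HAND-1 is optimal.

### Notation

We write $|\cdot|$ for the Euclidean norm. The class $\mathcal F_L$ consists of the convex functions with an $L$-Lipschitz gradient and a minimizer $x^*$, and $f^*:=f(x^*)$. Its $\mu$-strongly convex members form $\mathcal F_{\mu,L}$, and $\kappa:=L/\mu$. Positive constants $c,C,C_0,C_1,\dots$ depend at most on $r$, and $c,C$ may change between occurrences. The symbol $\asymp$ means equality up to such constants.

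## II. ON ALGORITHMS WITH PERTURBED STATES

### A. Algorithms

**Definition 2.1.** A *$k$-call algorithm* chooses points $q_1,\dots,q_k$ and an output $\hat x$ as measurable functions of its previous answers and a private random seed. It may know the parameters of the function class and of the noise model. A *blind* algorithm receives only $\nabla f(q_t+e_t)$. An *informed* algorithm also receives $e_t$ and $f(q_t+e_t)$, after it has chosen $q_t$. □

This covers every implementation of a continuous-time or hybrid system that uses $k$ gradient samples. Blind algorithms model unobserved sensor errors. Informed algorithms model actuation errors that can be measured afterwards. The algorithm's memory and arithmetic are exact, so we keep only the part of (2) that passes through the gradient.

### B. Perturbations

**Definition 2.2.** Noise is *$\varepsilon$-bounded* if $|e_t|\le\varepsilon$ for all $t$. It may depend on $f$ and on $q_1,\dots,q_t$. □

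**Definition 2.3.** Noise is *$(r,\sigma)$-white* if

$$e_t=\sigma(\xi_{t,1},\dots,\xi_{t,r},0,\dots,0),$$

where the $\xi_{t,l}$ are i.i.d. and independent of the seed. Their density is fixed, known, unimodal, at most $1$ everywhere and at least $1/5$ on $[-1,1]$, and $\mathbb E\xi_{t,l}^2\le1$. □

The standard Gaussian law and the uniform law on $[-1,1]$ both qualify.

## III. LIMITS ON ACCELERATION UNDER STATE NOISE

### A. White Noise on Finitely Many Coordinates

For $R>0$, define

$$\Lambda:=\max\Big\{1,\frac{\sigma k^{3/2}}R\Big\},\qquad \Psi:=\frac{LR^2}{k^2}\,\Lambda^{r/(r+1)}.$$

All proofs are given in Section VI.

**Theorem 3.1.** Let $r\ge1$ and $\sigma>0$, and let the noise be $(r,\sigma)$-white.

(a) Suppose that $\sigma\le R/\sqrt k$ and $n\ge Ck^3\log(2k)$. For every informed $k$-call algorithm there is $f\in\mathcal F_L$ with $|x^*|\le R$ and
$$\mathbb Ef(\hat x)-f^*\ge c\Psi.$$

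(b) For every $n\ge r$ there is an informed $k$-call algorithm such that, for all $f\in\mathcal F_L$ with $|x^*|\le R$,
$$\mathbb Ef(\hat x)-f^*\le C(\Psi+L\sigma^2).$$ □

The inequality $\Psi\ge L\sigma^2$ implies $\sigma\le R/\sqrt k$. Hence $\Psi$ is the dimension-free minimax error of informed algorithms until it reaches $L\sigma^2$. Once $k\ge(R/\sigma)^{2/3}$, it equals

$$\Psi=LR^2\Big(\frac\sigma R\Big)^{\frac r{r+1}}k^{-\frac{r+4}{2r+2}}.$$

Part (a) also applies to blind algorithms. For them, Theorem 4.1 shows that the threshold $\sigma\asymp Rk^{-3/2}$ for full acceleration is sharp.

The hard cost is close to an isotropic quadratic whose center is determined by the mean of many hidden vectors. These vectors wait in queues, and a call reveals only a bounded number of them on average. Without noise we use one queue of length about $k$, and the offsets that keep it ordered limit how hard the cost can be. With noise we can use $K$ queues of length about $k/K$, one for each cell of a grid in the noisy coordinates. The algorithm cannot aim at a cell. Smoothness allows $K\asymp\Lambda^{r/(r+1)}$ cells.

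### B. Bounded Noise

Let $\mathcal E_k$ be the supremum over $n$ of the minimax value of $\mathbb Ef(\hat x)-f^*$. The minimum is over $k$-call algorithms. The maximum is over $\varepsilon$-bounded noise and $f\in\mathcal F_L$ with $|x^*|\le R$.

**Theorem 3.2.** For $0<\varepsilon\le R$, and for blind and informed algorithms alike,

$$\mathcal E_k\asymp \frac{LR^2}{k^2}+\frac{L\varepsilon R}{\sqrt k}+L\varepsilon^2 .$$

If $\varepsilon\le cR/\sqrt k$, the lower bound holds already for i.i.d. noise, with a law that depends on $f$. □

The upper bound is essentially contained in [6], [7]. Our contribution here is the lower bound, which shows that independent noise can do as much damage as an adversary who watches the trajectory.

### C. Strongly Convex Functions

Fix $\varepsilon>0$. We call $(k,G)$ *attainable* if, in every dimension, some $k$-call algorithm guarantees

$$\mathbb E|\hat x-x^*|\le\tfrac12|x^*|+G\varepsilon \tag{3}$$

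for all $f\in\mathcal F_{\mu,L}$ and all $\varepsilon$-bounded noise. Any exponential input-to-state stability (ISS) estimate with linear gain $G$ gives (3) for a suitable $k$.

**Theorem 3.3.** Let $\kappa\ge4$.

(a) Every pair attainable by informed algorithms satisfies
$$k\ge c\sqrt\kappa,\qquad G\ge c\sqrt\kappa,\qquad G^2k\ge c\kappa^2 .$$

(b) Every pair satisfying these inequalities with $C$ in place of $c$ is attainable by blind algorithms.

(c) For each $A>0$ there are $c_A,\kappa_A>0$ with the following property. Suppose that $\kappa\ge\kappa_A$ and $k\le A\sqrt\kappa$, and that (3) is required only for $(1,\varepsilon)$-white noise. Then still $G\ge c_A\kappa^{3/4}$. □

Thus every fully accelerated method amplifies the noise of one Gaussian sensor by a factor of order $\kappa^{3/4}$ on some cost. Theorem 4.1 attains this factor.

The law cannot be detected on quadratics. If $f$ has constant Hessian $H$, gradient descent with step $1/L$ multiplies an error of age $j$ by $(I-H/L)^jH/L$, whose norm is at most $1/(j+1)$. On quadratics it therefore satisfies (3) with $k=\lceil\kappa\rceil$ and $G=1+\log k$.

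## IV. ATTAINING THE LIMITS VIA HYBRID ALGORITHMS

### A. Resetting the Clock

Consider the blind algorithm with state $(x,z,\tau)$ given by

$$q=x+\frac{z-x}\tau,\quad g=\nabla f(q+e),\quad x^+=q-\frac g{2L},\quad z^+=z-\frac{\tau g}{2L}. \tag{4}$$

Given $T\ge1$, the clock $\tau\in[1,2T]$ may follow any rule with

$$\min\{\tau+\tfrac14,T\}\le\tau^+\le\min\{\tau+\tfrac14,2T\}. \tag{5}$$

Equation (4) discretizes $\dot x=\frac4t(z-x)$, $\dot z=-\frac t4\nabla f(x)$. Rule (5) permits periodic and aperiodic resets that leave $(x,z)$ unchanged. This is the mechanism of HAND-1, with damping $5/t$ in place of $3/t$. Put

$$A_k:=\sum_{t=0}^{k-1}\tau_t,\qquad \bar x_k:=\frac1{A_k}\sum_{t=0}^{k-1}\tau_tx_{t+1},\qquad \Delta_k:=\max\{|x_k-x^*|,|z_k-x^*|\}.$$

**Theorem 4.1.** Consider (4)–(5) with $\varepsilon$-bounded noise.

(a) If $f\in\mathcal F_L$, $|x^*|\le R$, $x_0=z_0=0$ and $\tau_0=1$, then
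$$f(\bar x_k)-f^*\le\frac{16LR^2}{k\min\{k,T\}}+4LT\varepsilon^2 .$$

(b) If $f\in\mathcal F_{\mu,L}$ and $T\le\sqrt\kappa$, then from every initial state
$$\Delta_k\le4\tau_0\exp\Big(-\frac{Tk}{200\kappa}\Big)\Delta_0+22\sqrt{\kappa T}\,\varepsilon .$$

For a deterministic clock, both bounds hold in expectation whenever $\mathbb E|e_t|^2\le\varepsilon^2$ for all $t$. □

Since $\tau_0\le2T$, part (b) is an ISS estimate that is uniform in the initial clock. As $T$ ranges over $[1,\sqrt\kappa]$, it traces the frontier of Theorem 3.3.

### B. Resetting a Model of the Noise Response

Under $(r,\sigma)$-white noise, an informed algorithm can learn how the gradient responds to the noise and subtract that response. We combine accelerated variance reduction [10], in the simplified form of [11], with nearest-neighbor gradient reuse [12], [13]. Approximation of gradients in a low-dimensional parameter also appears in [14], [15]. Those works treat general families of functions. Here the family consists of the translates of a single convex function.

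Let $\pi$ be the uniform law on $[-\sigma,\sigma]^r\times\{0\}$, and let $\omega$ be its density with respect to the noise law. Then $\omega\le\Omega:=(5/2)^r$. Fix an integer $K\ge1$ and put $h:=1/(8\Omega L)$.

*Initialization.* Take $K$ perturbed gradient steps of size $1/(2L)$ from the origin. Let $x_0$ be the average of the $K$ perturbed evaluation points. Set $z=0$ and $\tau_0=2$.

*Epoch $j=0,1,\dots$*

1. Make $K$ calls at $x_j$, observing perturbations $e^1,\dots,e^K$. Define $H_j(e):=\nabla f(x_j+e^i)$, where $e^i$ is nearest to $e$.
2. Repeat $K$ times: make a call at $q=x_j+(z-x_j)/\tau_j$, form
$$\hat g=\omega(e)\big(\nabla f(q+e)-H_j(e)\big)+\int H_j\,d\pi,$$
record the point $q-h\hat g$, and replace $z$ by $z-h\tau_j\hat g$.
3. Let $x_{j+1}$ be the average of the points recorded in this epoch. Let $\tau_{j+1}>0$ solve $\tau_{j+1}^2-\tau_{j+1}=\tau_j^2$.

The integral in step 2 requires no calls.

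**Theorem 4.2.** If $f\in\mathcal F_L$ and $|x^*|\le R$, then after $J\ge1$ epochs, which use $(2J+1)K$ calls in total,

$$\mathbb Ef(x_J)-f^*\le CL\Big(\frac{R^2}{KJ^2}+\frac{J\sigma^2}{K^{2/r}}+\sigma^2\Big).$$ □

## V. CONCLUSIONS

Under state noise, the trade-off observed in [1] is a property of the optimization problem. We determined it up to constants for bounded noise, where clock resets are optimal. We also determined it above the noise floor for reported white noise on any fixed number of coordinates.

For unreported white noise on $r$ coordinates, the error lies between the bounds of Theorems 3.1(a) and 4.1(a), and we have not determined its exponent. Our lower bounds are dimension-free statements and do not settle the problem for small $n$.

## VI. PROOFS

### A. The Hard Instances

We use a locally smoothed maximum with hidden random directions and a radial piece, as in [16]–[18], together with a reduction to mean estimation, as in [19]. The new ingredient is the way the noise selects which pieces become visible.

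**Proposition 6.1.** Let $\lambda>0$ and assume one of the following.

- **(I)** $r=0$ and $\kappa\ge Ck$.
- **(II)** $r\ge1$, and $m\ge1$ is an integer with $m^{r+1}\le k$ and $\kappa\ge Ck^2/m^r$. The noise is $(r,\sigma)$-white with $\sigma\ge2m\lambda$. If $m=1$, any $\sigma\ge0$ is allowed.

There is $c_r>0$, depending only on $r$, such that the following holds with $\alpha:=c_r/\sqrt k$ and $D:=\kappa\alpha\lambda$. If $n\ge C\kappa^2\log(2k)/k$, then for every informed $k$-call algorithm there is $f\in\mathcal F_{\mu,L}$, and in case (I) an i.i.d. noise with $|e_t|=50\lambda$, such that

$$|x^*|\le1.05D,\qquad \mathbb E|\hat x-x^*|\ge0.8D .$$

*Proof.* The scaling $f\mapsto L\lambda^2f(\cdot/\lambda)$ lets us assume $L=\lambda=1$. Write $x=(x',x'')\in\mathbb R^r\times\mathbb R^d$ and put $\gamma:=10^{-4}$.

**Step 1: the cost.** We define an index set $\mathcal I$ of size $N$, offsets $b_i:\mathbb R^r\to[0,b_{\max}]$ and a budget $N_0$.

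In case (I), let $N_0=k$, $N=100k^2/\gamma^3$ and $b_i=b_{\max}=0$.

In case (II), let $K=m^r$ and $N_0=C_3k$, where the integer $C_3$ is fixed in Step 3. Let

$$\mathcal I=\{0,\dots,m-1\}^r\times\{0,\dots,P-1\},\qquad P=\lceil100N_0/(\gamma^3K)\rceil .$$

With $\rho(w):=\operatorname{dist}(w,m\mathbb Z^r)$, define

$$b_{a,j}(w):=j+\sqrt{4+\rho(w-a)^2}.$$

The function $\rho$ is even and subadditive, and $0\le b_{a,j}(w)-j-\rho(w-a)\le2$. Each $b_{a,j}$ is a minimum of $1$-Lipschitz functions with Hessians at most $I/2$. Hence it is $1$-Lipschitz, and $|w|^2/4-b_{a,j}(w)$ is convex. Since $m\le k/K$, we may take $b_{\max}\le Ck/K$.

In both cases set $\alpha=\sqrt{\gamma/N_0}\le0.01$. The hypothesis on $\kappa$, with a large enough constant, gives

$$b_{\max}+5\le\gamma\kappa\alpha^2 . \tag{6}$$

In particular $\kappa\ge D=\kappa\alpha\ge5/\gamma$.

Draw $\theta$ uniformly from $\{\pm\alpha/\sqrt d\}^d$. Given $\theta$, draw independent vectors $v_i\in\{\pm1/\sqrt d\}^d$, $i\in\mathcal I$, with independent coordinates and mean $\theta$. For $S\subset\mathcal I$, put

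$$\phi_i(x):=\langle v_i,x''\rangle-b_i(x'),\qquad M_S(x):=\max\Big\{2|x|-4D,\ \max_{i\in S}\phi_i(x)\Big\},$$

$$f_S(y):=\min_u\Big\{M_S(u)+\frac{|u'|^2}4+\frac{|u-y|^2}4\Big\}+\frac{|y|^2}{2\kappa}. \tag{7}$$

The function $M_S(u)+|u'|^2/4$ is convex. Its Moreau envelope in (7) is therefore convex with a $\frac12$-Lipschitz gradient, and $f_S\in\mathcal F_{1/\kappa,1}$. The cost is $f:=f_{\mathcal I}$.

Let $\tilde y:=(y'/2,y'')$. The two quadratic terms inside the minimum add up to

$$\frac{|y'|^2}8+\frac{|u'-\tilde y'|^2}2+\frac{|u''-\tilde y''|^2}4 .$$

Since $M_S$ is $2$-Lipschitz, comparison with $u=\tilde y$ shows that the minimizing $u$ satisfies $|u-\tilde y|\le8$, and that

$$-4\le f_S(y)-M_S(\tilde y)-\frac{|y'|^2}8-\frac{|y|^2}{2\kappa}\le0 . \tag{8}$$

We claim that $f=f_S$ near $y$ whenever

$$M_S(\tilde y)\ge\phi_i(\tilde y)+30\quad\text{for all }i\notin S. \tag{9}$$

Indeed, $M_S-\phi_i$ is $(2+\sqrt2)$-Lipschitz and $8(2+\sqrt2)<30$. At every point close to $y$, the minimizer $u$ in (7) therefore satisfies $M_{\mathcal I}(u)=M_S(u)$. This gives $f\le f_S$ there, and $f\ge f_S$ holds everywhere.

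**Step 2: an auxiliary run.** We define sets $\emptyset=S_0\subset S_1\subset\dots\subset S_k$ of *exposed* indices. In the auxiliary run, call $t$ is answered using $f_{S_t}$ at $y_t=q_t+e_t$.

In case (I), draw $i_1,\dots,i_k$ independently and uniformly from $\mathcal I$. Set $e_t=50v_{i_t}$ and $S_t=S_{t-1}\cup\{i_t\}$.

In case (II), put $w_t=y_t'/2$ and $C_1=43+\sqrt r$. Define recursively

$$\beta_t=\max\Big\{0,\ \max_{s<t}\big(\ell_s-\rho(w_t-w_s)\big)\Big\},\qquad \ell_t=\beta_t+C_1,$$

$$S_t=S_{t-1}\cup\{i:\ b_i(w_t)\le\ell_t\}.$$

Condition on $\theta$, the seed and the variables $i_t$ or $\xi_{t,l}$. The choice of the next indices to expose never uses an unexposed vector. By induction, the unexposed vectors remain independent with their original law. Likewise, the exposed vectors, listed in order of exposure with a fixed rule for ties, form an initial segment of an i.i.d. sequence.

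**Step 3: few indices are exposed.** In case (I), $|S_k|\le N_0$ always. Let $E_1$ be the event that the $i_t$ are distinct. Its probability is at least $0.99$.

Consider case (II) with $m\ge2$. Given the history before $e_t$ is drawn, the coordinates of $w_t$ are independent, with unimodal densities bounded by $2/\sigma\le1/m$. Every unimodal density $p$ satisfies

$$\sum_{j\in\mathbb Z}p(x+jm)\le\sup p+1/m .$$

To see this, remove a largest term and bound each other term by the average of $p$ over the adjacent interval facing the removed one. So $w_t$ modulo $m$ has density at most $(2/m)^r$. For $s<t$, the conditional mean of $\exp(-\rho(w_t-w_s))$ is then at most

$$(2/m)^r\int_{\mathbb R^r}\exp(-|w|)\,dw\le C/K .$$

For $m=1$ the bound $C/K$ is trivial.

Let $Z_t=\sum_{s\le t}\exp(\ell_s)$. By the definition of $\ell_t$,

$$\exp(\ell_t)\le\exp(C_1)\Big(1+\sum_{s<t}\exp\big(\ell_s-\rho(w_t-w_s)\big)\Big).$$

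Hence $\mathbb E(Z_t+K)\le(1+C_2/K)\,\mathbb E(Z_{t-1}+K)$, where $C_2$ depends only on $r$. It follows that $\mathbb EZ_k\le K\exp(C_2k/K)$. By Markov's inequality, with probability at least $0.99$,

$$1+\max_t\ell_t\le1+C_2k/K+\log(100K)\le C_3k/K . \tag{10}$$

The last inequality fixes $C_3$ and uses $\log K\le rm\le rk/K$. Let $E_1$ be the event (10). Every exposed index $(a,j)$ has $j\le\max_t\ell_t$, so $|S_k|\le N_0$ on $E_1$.

On $E_1$, each step also exposes a new index with room to spare:

$$\text{there is }i_t\in S_t\setminus S_{t-1}\text{ with }b_{i_t}(w_t)\le\ell_t-40. \tag{11}$$

To prove this, choose a grid point $a$ with $\rho(w_t-a)\le\sqrt r/2$, and let $j=\lfloor\beta_t+\sqrt r/2\rfloor+1$. By (10), $j\le\ell_t\le P-1$, so $(a,j)\in\mathcal I$. For $s<t$,

$$b_{a,j}(w_s)\ge j+\rho(w_s-w_t)-\sqrt r/2>\beta_t+\rho(w_s-w_t)\ge\ell_s .$$

Thus $(a,j)\notin S_{t-1}$. Finally, $b_{a,j}(w_t)\le\beta_t+\sqrt r+3=\ell_t-40$.

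**Step 4: the auxiliary run is the real run.** Let $\eta=1/(12D)$. Given $\theta$, for a fixed $w\in\mathbb R^d$, Hoeffding's inequality shows that

$$|\langle v_i-\theta,w\rangle|\le\eta|w| \tag{12}$$

fails with probability at most $2\exp(-d\eta^2/2)$. Let $E_2$ be the event that (12) holds in all of the following cases:

- $w=q_t''$ and $i\notin S_{t-1}$, for $t\le k$;
- $w=y_t''$ and $i\notin S_t$, for $t\le k$;
- $w=\theta$ and $i\in\mathcal I$.

By the conditional independence in Step 2, $E_2$ fails with probability at most $2(2k+1)N\exp(-d\eta^2/2)$. We have $N\le Ck^2$ and $\eta^{-2}\le C\kappa^2/k$. The hypothesis on $n$ therefore makes this probability at most $0.01$, and also gives $d\ge1/\gamma$.

On $E_1\cap E_2$, we verify (9) for $S=S_t$ and $y=y_t$. Let $i\notin S_t$. If $|\tilde y_t|>8D$, then

$$M_{S_t}(\tilde y_t)-\phi_i(\tilde y_t)\ge|\tilde y_t|-4D\ge30 .$$

Otherwise $|y_t''|$ and $|q_t''|$ are at most $12D$, so the corresponding right sides of (12) are at most $1$. In case (I),

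$$\phi_{i_t}(y_t)-\phi_i(y_t)=\langle v_{i_t}-\theta,q_t\rangle+50\big(1-\langle\theta,v_{i_t}\rangle\big)-\langle v_i-\theta,y_t\rangle\ge50(1-\alpha)-2\ge30 .$$

In case (II), $y_t''=q_t''$ and $b_i(w_t)>\ell_t$. Then (11) gives $\phi_{i_t}(\tilde y_t)-\phi_i(\tilde y_t)\ge40-2$.

Thus all auxiliary answers agree with those of $f$. By induction on $t$, the auxiliary and real runs coincide on $E_1\cap E_2$.

**Step 5: the minimizer.** Put $x^\circ=(0,-\kappa\theta)$, so that $|x^\circ|=D$. Let $\bar v$ be the average of all the $v_i$, and put $x^\dagger=(0,-\kappa\bar v)$. Since $\mathbb E|\bar v-\theta|^2\le1/N$ and $N\ge100N_0/\gamma^3$, the event

$$E_3:=\{|x^\dagger-x^\circ|\le\gamma D\}$$

has probability at least $0.99$.

On $E_2$ we have $M_{\mathcal I}(x^\circ)\le1-\alpha D$, so (8) gives $f(x^\circ)\le1-D^2/(2\kappa)$. Bounding the maximum below by the average, (8) also gives

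$$f(x)\ge\frac{|x-x^\dagger|^2-|x^\dagger|^2}{2\kappa}-b_{\max}-4\qquad\text{for all }x .$$

On $E_2\cap E_3$, these inequalities and (6) yield

$$|x^*-x^\dagger|^2\le|x^\dagger|^2-D^2+2\kappa(b_{\max}+5)\le5\gamma D^2 .$$

Hence $|x^*-x^\circ|\le(\gamma+\sqrt{5\gamma})D\le0.05D$.

**Step 6: the minimizer cannot be estimated.** By Step 2, on $E_1$ the auxiliary output equals a function $X$ of $N_0$ samples that are i.i.d. given $\theta$, together with independent auxiliary variables. Let $\Sigma_l$ be the sum of the signs of the $l$th coordinates of these samples. Given the samples, the coordinates of $\theta$ are independent, with variances at most $\alpha^2/d$ and means

$$\bar\theta_l=\frac{\alpha}{\sqrt d}\tanh\big(\Sigma_l\operatorname{artanh}\alpha\big).$$

Since $\operatorname{artanh}\alpha\le2\alpha$ and $\mathbb E\Sigma_l^2\le N_0+N_0^2\alpha^2$, we get $\mathbb E|\bar\theta|^2\le5\gamma\alpha^2$. Let $\nu=X''/|X''|$, or a fixed unit vector if $X''=0$. Then

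$$\mathbb E\langle\nu,\theta\rangle^2\le\mathbb E|\bar\theta|^2+\alpha^2/d\le6\gamma\alpha^2 .$$

So $E_4:=\{\langle\nu,\theta\rangle^2\le0.19\alpha^2\}$ has probability at least $0.99$. On $E_4$, the distance from $-\kappa\theta$ to the line $\mathbb R\nu$ is at least $0.9D$, and hence $|X-x^\circ|\ge0.9D$.

With probability at least $0.96$, all four events occur. The real run then has $|x^*|\le1.05D$ and $|\hat x-x^*|\ge0.85D$. By averaging, these two inequalities have conditional probability at least $0.96$ for some fixed $(\theta,(v_i))$. This fixes $f$, and in case (I) the noise law. Since $0.96\cdot0.85>0.8$, the proof is complete. ∎

### B. Proof of Theorem 4.1

Dividing $f$ by $2L$, we may assume $L=1/2$. Put $W=f(x)-f^*$. Smoothness and convexity at $q+e$ give, for every $u$,

$$f(x^+)\le f(u)+\langle g,x^+-u\rangle+\tfrac14|g+e|^2\le f(u)+\langle g,q-u\rangle-\tfrac12|g|^2+\tfrac12|e|^2 . \tag{13}$$

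Take $u=(1-1/\tau)x+x^*/\tau$, so that $q-u=(z-x^*)/\tau$. Multiplying by $\tau^2$ gives

$$\tau^2W^++\tfrac12|z^+-x^*|^2\le V+\tfrac12\tau^2|e|^2,\qquad V:=(\tau^2-\tau)W+\tfrac12|z-x^*|^2 .$$

Since $1\le\tau^+\le\tau+1/4$, we have $(\tau^+)^2-\tau^+\le\tau^2-\tau/2$. Therefore

$$V^++\tfrac12\tau W^+\le V+\tfrac12\tau^2|e|^2 . \tag{14}$$

For (a), sum (14) and use convexity to obtain $f(\bar x_k)-f^*\le R^2/A_k+2T\varepsilon^2$. Rule (5) gives $\tau_t\ge\min\{1+t/4,T\}$. This lower bound is concave in $t$, so $A_k\ge k\min\{k,T\}/8$. Multiplying by $2L$ proves (a).

For (b), take $u=x$ in (13):

$$\tau^2W^++\tfrac12|z^+-x|^2\le U+\tfrac12\tau^2|e|^2,\qquad U:=\tau^2W+\tfrac12|z-x|^2 .$$

We have $z^+-x^+=(1-1/\tau)(z^+-x)$, so $(1+2/\tau)|z^+-x^+|^2\le|z^+-x|^2$. Also $(\tau^+)^2-\tau^2\le9\tau/16$. Together with (14), this shows that $Y:=V+U/2$ satisfies

$$Y^++\frac\tau5W^++\frac{|z^+-x^+|^2}{2\tau}\le Y+\frac34\tau^2|e|^2 . \tag{15}$$

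At every state, $|x-x^*|^2\le4\kappa W$ and $\tau^2\le4\kappa$. Hence $Y\le10\kappa W+\frac54|z-x|^2$. With $a=\tau/(50\kappa)$, inequality (15) now gives

$$(1+a)Y^+\le Y+75a\kappa T\varepsilon^2 .$$

Since $1+a\ge\exp(a/2)$, iteration yields

$$Y_k\le Y_0\exp\big(-A_k/(100\kappa)\big)+75\kappa T\varepsilon^2 .$$

Finally, $A_k\ge Tk-4T^2\ge Tk-4\kappa$, $Y_0\le2\tau_0^2\Delta_0^2$ and $\Delta_k^2\le6Y_k$. Taking square roots proves (b).

For the last assertion, take expectations in (14) and (15), and use Jensen's inequality in the final step. ∎

### C. Proof of Theorem 4.2

Let $F(x)=\int f(x+e)\,d\pi(e)$. This function is convex with an $L$-Lipschitz gradient, and $f\le F\le f+Lr\sigma^2/6$. Put $\Phi_j=\mathbb EF(x_j)-F(x^*)$, where $x^*$ minimizes $f$.

**Initialization.** For $g=\nabla f(x+e)$ and $x^+=x-g/(2L)$,

$$f(x+e)-f^*\le\langle g,x+e-x^*\rangle-\frac{|g|^2}{2L}\le L\big(|x-x^*|^2-|x^+-x^*|^2\big)+L|e|^2 .$$

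Summing and using convexity gives

$$\mathbb Ef(x_0)-f^*\le LR^2/K+Lr\sigma^2 . \tag{16}$$

Thus $\Phi_0\le LR^2/K+2Lr\sigma^2$.

**Quality of the model.** In a given epoch, let $s^2=\int\min_i|e-e^i|^2\,d\pi(e)$. Fix $e$ in the support of $\pi$. For $0<u\le2\sqrt r\sigma$, the lower bound on the noise density gives $\mathbb P(|e^i-e|\le u)\ge c(u/\sigma)^r$. The nearest distance can exceed $2\sqrt r\sigma$ only if all samples miss the support of $\pi$, and it is always at most $|e-e^1|$. Therefore

$$\mathbb Es^2\le\int_0^\infty2u\exp\big(-cK(u/\sigma)^r\big)\,du+4r\sigma^2(1-c)^{K-1}\le C\sigma^2K^{-2/r}. \tag{17}$$

**One inner step.** Condition on the past and write $\tau=\tau_j$. The definition of $\omega$ gives $\mathbb E\hat g=\nabla F(q)$. Let

$$B=F(x_j)-F(q)-\langle\nabla F(q),x_j-q\rangle\ge0 .$$

We use the standard inequality [3, Thm. 2.1.5]

$$|\nabla f(u)-\nabla f(v)|^2\le2L\big(f(u)-f(v)-\langle\nabla f(v),u-v\rangle\big).$$

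Adding and subtracting $\nabla f(x_j+e)$, we obtain

$$\mathbb E|\hat g-\nabla F(q)|^2\le\Omega\int|\nabla f(q+e)-H_j(e)|^2\,d\pi(e)\le4\Omega LB+2\Omega L^2s^2 . \tag{18}$$

Smoothness, convexity and the update of $z$ give, respectively,

$$\mathbb EF(q-h\hat g)\le F(q)-h|\nabla F(q)|^2+\tfrac h2\mathbb E|\hat g|^2,$$

$$F(q)\le(1-\tfrac1\tau)\big(F(x_j)-B\big)+\tfrac1\tau F(x^*)+\tfrac1\tau\langle\nabla F(q),z-x^*\rangle,$$

$$\tfrac1\tau\langle\nabla F(q),z-x^*\rangle=\frac{|z-x^*|^2-\mathbb E|z^+-x^*|^2}{2h\tau^2}+\tfrac h2\mathbb E|\hat g|^2 .$$

When these are combined, the squared-gradient terms total $h\,\mathbb E|\hat g-\nabla F(q)|^2$. By (18), this is at most $B/2+Ls^2/4$. Since $\tau\ge2$, the term $B/2$ is absorbed by $-(1-1/\tau)B$.

**Summation.** Let $Z_j$ be the value of $\mathbb E|z-x^*|^2$ at the start of epoch $j$. Averaging over the $K$ inner steps and using (17) gives

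$$\tau_j^2\Phi_{j+1}\le(\tau_j^2-\tau_j)\Phi_j+\frac{Z_j-Z_{j+1}}{2hK}+C\tau_j^2L\sigma^2K^{-2/r}.$$

The $\Phi$ terms telescope exactly, so their signs do not matter. As $\tau_j$ is increasing and $\tau_{J-1}\ge J/2$,

$$\Phi_J\le\frac4{J^2}\Big(\frac{2LR^2}K+4Lr\sigma^2+\frac{R^2}{2hK}\Big)+CJL\sigma^2K^{-2/r}.$$

The claim follows from $\mathbb Ef(x_J)-f^*\le\Phi_J+Lr\sigma^2/6$. ∎

### D. Proof of Theorem 3.1

(a) Let $m=\lfloor\Lambda^{1/(r+1)}\rfloor$, so that $m^{r+1}\le\Lambda\le k$. Take $\kappa=C_0k^2/m^r$, with $C_0\ge1/c_r$ large enough for Proposition 6.1(II). Take $\lambda=R/(2\kappa\alpha)$, so that $D=R/2$. If $m\ge2$, then

$$2m\lambda=\frac{m^{r+1}R}{C_0c_rk^{3/2}}\le\frac{\Lambda R}{k^{3/2}}=\sigma .$$

Since $\kappa^2/k\le Ck^3$, the proposition applies. It gives a cost with $|x^*|\le R$ for which strong convexity and Jensen's inequality yield

$$\mathbb Ef(\hat x)-f^*\ge\frac{L}{2\kappa}(0.4R)^2 . \tag{19}$$

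The right side is at least $c\Psi$. The argument also covers $\sigma=0$, where $m=1$.

(b) Let $K=\lceil\Lambda^{r/(r+1)}\rceil$. If $K\le k/3$, apply Theorem 4.2 with $J=\lfloor k/(3K)\rfloor\ge k/(6K)$. Then

$$\frac{R^2}{KJ^2}\le\frac{36KR^2}{k^2},\qquad \frac{J\sigma^2}{K^{2/r}}\le\frac{R^2}{k^2}\,\frac{\Lambda^2}{K^{1+2/r}}\le\frac{KR^2}{k^2}.$$

If $K>k/3$, run only the initialization, with $k$ steps. By (16), its error is at most $3KLR^2/k^2+Lr\sigma^2$. In both cases the error is at most $C(\Psi+L\sigma^2)$. ∎

### E. Proofs of Theorems 3.2 and 3.3

We first need a bound that holds for any number of calls.

**Lemma 6.2.** Let $\kappa\ge4$ and $n=2$. For every informed algorithm there are $f\in\mathcal F_{\mu,L}$ and $\varepsilon$-bounded noise with

$$\sqrt\kappa\,\varepsilon/81\le|x^*|\le\sqrt\kappa\,\varepsilon/80,\qquad \mathbb E|\hat x-x^*|\ge|x^*| .$$

*Proof.* Write $x=(\varepsilon u,\sqrt\kappa\,\varepsilon v)$ and $\chi(u)=\max\{1-u^2,0\}^2$. Define

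$$f_\pm(x)=L\varepsilon^2\Big(\frac{u^2}4+v^2\pm\frac{\chi(u)\sin v}{40}\Big).$$

The function $\chi(u)\sin v$ has a Lipschitz gradient, and its Hessian has norm at most $10$ almost everywhere. So the Hessian of $f_\pm$ lies between $\operatorname{diag}(L/4,7\mu/4)$ and $\operatorname{diag}(3L/4,9\mu/4)$, and $f_\pm\in\mathcal F_{\mu,L}$. The minimizers have $u=0$ and $v=\mp v_0$, where $80v_0=\cos v_0$. Hence $v_0\in[1/81,1/80]$.

Let the noise move the first coordinate of each query away from zero by $\varepsilon$. All evaluations then have $|u|\ge1$, where $f_+$ and $f_-$ have equal values and gradients. The output has the same law for both costs, and their minimizers are opposite. The triangle inequality gives the claim for one of them. ∎

*Proof of Theorem 3.2.* For the upper bound, use Theorem 4.1(a) with

$$T=\max\big\{1,\min\{k,R/(\varepsilon\sqrt k)\}\big\}.$$

For the lower bound, it suffices to treat the three terms separately. Section VI-D with $\sigma=0$ gives $cLR^2/k^2$. Lemma 6.2 with $\kappa=4$ gives $cL\varepsilon^2$.

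If $\varepsilon\le cR/\sqrt k$, apply Proposition 6.1(I) with $\lambda=\varepsilon/50$ and $\kappa=R/(2\alpha\lambda)\asymp R\sqrt k/\varepsilon$. The condition $\kappa\ge Ck$ holds, and (19) gives $cL\varepsilon R/\sqrt k$ with i.i.d. noise. In this range the middle term dominates the third up to a constant. Outside it, the third term dominates the middle one up to a constant. ∎

*Proof of Theorem 3.3.* Whenever Proposition 6.1 applies, inequality (3) forces

$$G\varepsilon\ge0.8D-0.525D\ge c\kappa\lambda/\sqrt k . \tag{20}$$

(a) If $\kappa\ge Ck^2$, case (II) applies with $r=m=1$, zero noise and arbitrarily large $\lambda$. This contradicts (20), so $k\ge c\sqrt\kappa$. Lemma 6.2 gives $G\ge\sqrt\kappa/162$. If $\kappa\ge Ck$, case (I) with $\lambda=\varepsilon/50$ gives $G^2k\ge c\kappa^2$. If $\kappa<Ck$, the same inequality follows from $G\ge\sqrt\kappa/162$.

(b) Let $k\ge420\sqrt\kappa$ and $T=\max\{1,420\kappa/k\}\le\sqrt\kappa$. Start (4) at $x_0=z_0=0$ with $\tau_0=1$, and output $x_k$. Since $4\exp(-2.1)<1/2$, Theorem 4.1(b) gives (3) with gain

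$$22\sqrt{\kappa T}\le C\max\{\sqrt\kappa,\kappa/\sqrt k\}.$$

(c) Take $r=1$ and $m=\lceil Ck^2/\kappa\rceil\le CA^2+1$, where $C$ is the constant of case (II). If $m=1$, then $m^2\le k$. If $m\ge2$, then $k\ge\sqrt{\kappa/C}$, so $m^2\le k$ once $\kappa\ge\kappa_A$. Case (II) therefore applies with $\sigma=\varepsilon$ and $\lambda=\varepsilon/(2m)$. By (20),

$$G\ge\frac{c\kappa}{m\sqrt k}\ge c_A\kappa^{3/4}.$$ ∎
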